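\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\hnu}{\hat\nu}

\newtheorem{theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sharp rates for moment reconstruction from Hellinger kernel eigenfunctions in dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $\real^d$-valued observable of a flow, followed over a time window, defines a probability measure. Das, Giannakis and Sz\'ekely reconstruct the moments and other statistics of these measures from the leading eigenvectors of a diffusion maps matrix built on the Hellinger distance. They prove convergence in an iterated triple limit, with no rate. We determine the rate for Gaussian density estimators: $M$ eigenvectors perform as well as, and in the worst case essentially no better than, polynomials on the data space of degree of order $(\log M)^{1+1/d}$. In particular, every moment is recovered on the data with error $O(\exp(-c(\log M)^{1+1/d}))$, which is smaller than any power of $1/M$, and the exponent $1+1/d$ cannot be increased. The bound holds for every orbit and every sample size. Its constants do not depend on the flow, the dimension of the state space or the length of the window. We also bound the error with respect to the invariant measure, which turns the iterated limit into a joint limit, and we bound the error at the next, unseen window without any mixing assumption.
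\end{abstract}

\maketitle

\section{Introduction}

Eigenfunctions of kernel operators are a common way to compress a long time series into a few temporal patterns. The kernel is usually evaluated on single observations or on delay vectors. It can also be evaluated on the distributions of the observations over short windows. This idea was combined with diffusion maps \cite{CL} by Talmon and Coifman \cite{TC} and by Lian et al.\ \cite{Lian}.

Das, Giannakis and Sz\'ekely \cite{DGS} developed this approach for deterministic ergodic flows. They attach to each state $x$ the distribution $p_x$ of an observable over the preceding window, smooth it, and compare two states through a Gaussian function of the Hellinger distance. A statistic $\int\gamma\,dp_x$ is then expanded in $M$ eigenvectors, computed from $N$ windows with $R$ samples each. Their convergence theorem \cite[Theorem~5]{DGS} says that the expansion recovers the statistic when first $R$, then $N$, and finally $M$ tends to infinity. It gives no information at finite values of these parameters. Their experiments, however, show accurate moments with few eigenvectors.

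The available quantitative theory does not explain this. Rates for spectral truncation \cite{BPR} assume that the target is regular relative to the kernel operator, which here is the point to be proved. Eigenvalue bounds that hold for every sampling measure are known for smooth radial kernels on $\real^D$ \cite{Belkin}, but they degenerate as $D\to\infty$, and the inputs here range over an infinite-dimensional set of measures.

In this paper we prove direct and converse approximation theorems for the method of \cite{DGS}. Two facts drive the analysis. After Gaussian smoothing, the moments of order $k$ of a measure affect the kernel by an amount that is factorially small in $k$, so the kernel is close to one of low rank. In addition, each moment is a quadratic form in the square root of the smoothed density, and the kernel represents such forms cheaply.

\section{Contributions and outline}

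Let $E_s(\gamma)$ be the error of best uniform approximation of $\gamma$ by polynomials of total degree at most $s$, on a cube containing the data. Our main result, Theorem~\ref{thm:main}, bounds the error of the reconstruction from $M$ eigenvectors by a constant times
\[
E_s(\gamma)+e^{-s}\|\gamma\|_\infty,\qquad s=\lfloor c_0(\log M)^{1+1/d}\rfloor .
\]
Corollary~\ref{cor:limit} deduces a joint limit, and recovers the iterated limit of \cite{DGS} with a rate. Theorem~\ref{thm:converse} is a converse for each individual $\gamma$, and shows that this value of $s$ has the right order. Both theorems rest on Theorem~\ref{thm:eig}, which gives the worst-case decay of the eigenvalues up to a constant in the exponent. Theorem~\ref{thm:next} treats the window following the training data, and Theorem~\ref{thm:fixed} improves the asymptotic rate when the system is held fixed and $d\ge2$.

Section~\ref{sect:setting} sets up the operators and Sect.~\ref{sect:data} states the reconstruction results. All proofs are in Sect.~\ref{sect:proofs}. Examples and concluding remarks follow in Sects.~\ref{sect:examples} and~\ref{sect:conclusion}. Table~\ref{tab:notation} collects the notation.

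\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$B$, $\PP$ & the cube $[-b,b]^d$, and the Borel probability measures on it\\
$u_\pi$ & square root of the smoothed density of $\pi\in\PP$\\
$\nu$ & an arbitrary Borel probability measure on $\PP$\\
$\nu_\mu$, $\hnu$ & invariant and empirical laws of the window measures\\
$\sigma_l$, $\psi_l$ & eigenvalues and eigenfunctions of the normalized kernel operator\\
$S_M^\nu$ & expansion in the first $M$ eigenfunctions\\
$\Lambda_M$ & $(\log M)^{1+1/d}$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Window measures and their kernel operators}\label{sect:setting}

The constructions in this section are those of \cite{DGS}.

\begin{Assumption}\label{as:flow}
$\Psi_t$ is a $C^1$ flow on a $C^1$ manifold $\hat X$, and $\mu$ is an ergodic invariant probability measure with compact support $X$. The observation map $f:\hat X\to\real^d$ is $C^1$, and $f(X)\subset B=[-b,b]^d$.
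\end{Assumption}

Give $\PP$ the weak topology, in which it is compact and metrizable. Fix $\Delta t>0$, and let $p_x\in\PP$ be the image of the uniform distribution on $[-\Delta t,0]$ under $t\mapsto f(\Psi_tx)$. Put $\nu_\mu=p_*\mu$. The functions to be reconstructed are
\[
J(\gamma):\PP\to\real,\qquad J(\gamma)(\pi)=\int\gamma\,d\pi,\qquad\gamma\in C(B).
\]
Monomials $\gamma$ give the moments. Vector-valued $\gamma$ are treated componentwise, and a continuous function on $f(X)$ can first be extended to $B$.

\subsection{The Hellinger kernel}

\begin{Assumption}\label{as:kernel}
Densities are estimated with a Gaussian kernel, and the reference measure on $\real^d$ is Lebesgue measure. The data are expressed in units of the bandwidth, so that the kernel is the standard normal density $\varphi$.
\end{Assumption}

Then $u_\pi=(\varphi*\pi)^{1/2}$ is a unit vector in $L^2(\real^d)$, and $d_H(\pi,\pi')=\|u_\pi-u_{\pi'}\|$ is the Hellinger distance between the smoothed measures. For $\epsilon>0$ and $\beta=2/\epsilon$, put
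\[
k_H(\pi,\pi')=e^{-d_H(\pi,\pi')^2/\epsilon}=e^{-\beta}e^{\beta\langle u_\pi,u_{\pi'}\rangle}.
\]
Throughout, $c$, $C$, their subscripted versions and $M_0$ are positive constants that depend only on $d$, $b$ and $\epsilon$. The values of $c$ and $C$ may change between occurrences.

\subsection{The normalized operator and its spectrum}

For a probability measure $\nu$ on $\PP$, the diffusion maps normalization is
\[
q=\int k_H(\cdot,\pi)\,d\nu(\pi),\qquad
\tilde q=\int\frac{k_H(\cdot,\pi)}{q(\pi)}\,d\nu(\pi),\qquad
v=\frac{\tilde q}{q},\qquad
w=\frac1{q\,v^{1/2}}=(q\tilde q)^{-1/2}.
\]
Let $\tilde H$ be the integral operator on $L^2(\nu)$ with kernel $w(\pi)k_H(\pi,\pi')w(\pi')$. Denote its eigenvalues by $1=\sigma_1(\nu)\ge\sigma_2(\nu)\ge\dots\ge0$, padded with zeros if necessary, and choose any corresponding orthonormal eigenfunctions $\psi_l$. When $\sigma_l>0$, the Nystr\"om formula
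\[
\psi_l(\pi)=\frac{w(\pi)}{\sigma_l}\int k_H(\pi,\pi')w(\pi')\psi_l(\pi')\,d\nu(\pi')
\]
extends $\psi_l$ continuously to $\PP$. The reconstruction of $F\in C(\PP)$ is
\[
S_M^\nu F=\sum_{l\le M,\ \sigma_l>0}\langle F,\psi_l\rangle_{L^2(\nu)}\,\psi_l .
\]

\begin{theorem}\label{thm:eig}
Let Assumption~\ref{as:kernel} hold, and put $\Lambda_M=(\log M)^{1+1/d}$. There are $c_1,C_1,M_0$ such that, for every $M\ge M_0$:
\begin{enumerate}
\item[(i)] $\sigma_M(\nu)\le\theta_M:=\Lambda_M^{-c_1\Lambda_M}$ for every probability measure $\nu$ on $\PP$;
\item[(ii)] $\sigma_M(\nu_\mu)\ge\Lambda_M^{-C_1\Lambda_M}$ for some system satisfying Assumption~\ref{as:flow}.
\end{enumerate}
\end{theorem}

The Nystr\"om formula divides by $\sigma_l$, so for use away from the data it is natural to discard very small eigenvalues. We write $\bar S_M^\nu$ for the expansion restricted to those $l$ with $\sigma_l>\theta_M$. By (i), it has fewer than $M$ terms.

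\section{Reconstruction from finite data}\label{sect:data}

Let $x_i=\Psi_{ih}(x_0)$, where $x_0\in X$ and $h>0$ are arbitrary. In \cite{DGS}, $h=\Delta t/R$. Define
\[
\hat p_x=\frac1R\sum_{r=0}^{R-1}\delta_{f(\Psi_{-r\Delta t/R}\,x)},\qquad
\hnu=\frac1N\sum_{i=0}^{N-1}\delta_{\hat p_{x_i}} .
\]
For $\nu=\hnu$, the operator $\tilde H$ is the symmetric matrix of \cite[Algorithm~1]{DGS}, whose eigenvectors are written there as $v^{1/2}\phi_l$. Thus $S_M^{\hnu}J(\gamma)$ is the sum in \cite[Theorem~5]{DGS}. (The extension formula printed there is normalized differently. Ours agrees with the eigenvectors at the data points, as that paper requires.)

Let $\HH$ be the reproducing kernel Hilbert space of $k_H$ on $\PP$. We measure the sampling error by
\[
\eta=\sup_{\|g\|_\HH\le1}\Big|\int g^2\,d\hnu-\int g^2\,d\nu_\mu\Big| .
\]

\subsection{The direct theorem}

\begin{theorem}\label{thm:main}
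Let Assumptions~\ref{as:flow} and~\ref{as:kernel} hold. There are $c_0,C,M_0$ such that the following holds for every $M\ge M_0$ and every $\gamma\in C(B)$, with
\[
s_M=\lfloor c_0(\log M)^{1+1/d}\rfloor,\qquad \EE_M(\gamma)=E_{s_M}(\gamma)+e^{-s_M}\|\gamma\|_\infty .
\]
\begin{enumerate}
\item[(i)] For every probability measure $\nu$ on $\PP$, and in particular for $\nu=\hnu$ with any $x_0,h,N,R$,
\[
\|J(\gamma)-S_M^\nu J(\gamma)\|_{L^2(\nu)}\le C\,\EE_M(\gamma).
\]
\item[(ii)] If $\sigma_M(\hnu)>0$, then
\[
\Big(\int_X\big|J(\gamma)(p_x)-S_M^{\hnu}J(\gamma)(p_x)\big|^2d\mu(x)\Big)^{1/2}
\le C\Big(1+\sqrt{\eta/\sigma_M(\hnu)}\Big)\EE_M(\gamma).
\]
\item[(iii)] With $\bar S_M^{\hnu}$ in place of $S_M^{\hnu}$, the left side of (ii) is always at most $C(1+\sqrt{\eta/\theta_M})\,\EE_M(\gamma)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark} For $\nu=\hnu$, part (i) concerns the statistics of the sampled windows. These differ from $J(\gamma)(p_{x_i})$ by at most the modulus of continuity of $\gamma$ at $V\Delta t/R$, where $V=\sup_{x\in X}|\frac d{dt}f(\Psi_tx)|$.

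The measures $\mu_N=N^{-1}\sum_{i<N}\delta_{x_i}$ converge weakly to $\mu$ for $\mu$-a.e.\ $x_0$ if $h$ is fixed and $\Psi_h$ is ergodic, and also if $h\to0$ and $Nh\to\infty$. Both facts follow from Birkhoff's theorem.

\begin{corollary}\label{cor:limit}
In the setting of Theorem~\ref{thm:main}, suppose that $p$ is not constant on $X$. Let $N,R\to\infty$ in such a way that $\mu_N\to\mu$ weakly. Then $\eta\to0$, and the following hold.
\begin{enumerate}
\item[(i)] The error in Theorem~\ref{thm:main}(ii) tends to zero if at the same time $M\to\infty$ with $\eta=O(\sigma_M(\hnu))$ and $\sigma_M(\hnu)>0$. For fixed $M\ge M_0$, its upper limit is at most $C\EE_M(\gamma)$.
\item[(ii)] If $\gamma$ is H\"older continuous with exponent greater than $d/(d+1)$, then
\[
\lim_{M\to\infty}\ \lim_{N,R\to\infty}S_M^{\hnu}J(\gamma)(p_x)=J(\gamma)(p_x)\qquad\text{for $\mu$-a.e.\ }x,
\]
where $M$ runs through the indices with $\sigma_M(\nu_\mu)>\sigma_{M+1}(\nu_\mu)$.
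\end{enumerate}
\end{corollary}

\paragraph{Remark} Theorem~5 of \cite{DGS} is stated almost everywhere, but its proof takes the limit in $M$ in $L^2$. Pointwise convergence of an orthogonal series needs a further argument, which the rate supplies in (ii).

\subsection{The converse theorem}

Let $\RR_M(\gamma)$ be the supremum of $\|J(\gamma)-S_M^{\nu_\mu}J(\gamma)\|_{L^2(\nu_\mu)}$ over all systems satisfying Assumption~\ref{as:flow}. Theorem~\ref{thm:main} gives $\RR_M(\gamma)\le C\EE_M(\gamma)$.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:kernel} hold. There are $C_2,M_0$ such that, for $M\ge M_0$ and $\gamma\in C(B)$:
\begin{enumerate}
\item[(i)] $\RR_M(\gamma)\ge\frac23E_s(\gamma)-s^{-s/10}\|\gamma\|_\infty$ for every integer $s\ge C_2\Lambda_M$;
\item[(ii)] $\RR_M(\gamma)\ge\Lambda_M^{-C_2\Lambda_M}\|\gamma\|_\infty$ if $\gamma(-y)=-\gamma(y)$ on $B$.
\end{enumerate}
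\end{theorem}

Part (ii) applies to the mean and to all odd moments, for which (i) is empty.

\subsection{The next window}

Ergodicity alone gives no rate for $\eta$. At the window immediately after the training data, however, stationarity is enough for an explicit bound.

\begin{theorem}\label{thm:next}
Let Assumptions~\ref{as:flow} and~\ref{as:kernel} hold, and let $M\ge M_0$ and $1\le t\le N$. For all $x_0$ outside a set of $\mu$-measure at most $CM(\log M)^3/t$, and all $\gamma\in C(B)$,
\[
\big|J(\gamma)(\hat p_{x_N})-\bar S_M^{\hnu}J(\gamma)(\hat p_{x_N})\big|\le C\sqrt t\;\EE_M(\gamma).
\]
\end{theorem}

\subsection{A fixed system}

The systems in our lower bounds depend on $M$. For $d\ge2$ this cannot be avoided, by the next result.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:flow} and~\ref{as:kernel} hold. There are $c',M_0'>0$, which may depend on the system and on $\Delta t$ but not on $x_0,h,N,R$, such that Theorem~\ref{thm:main}(i) for $\nu\in\{\nu_\mu,\hnu\}$ and Theorem~\ref{thm:main}(ii) hold for $M\ge M_0'$ with
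\[
s_M=\big\lfloor c'(\log M/\log\log M)^2\big\rfloor .
\]
\end{theorem}

\paragraph{Scope and limitations} The bounds need no spectral gap, no injectivity of $f$ or $p$, and no manifold structure on $p(X)$. The rates use Assumption~\ref{as:kernel}; a version without rates for other kernels is given at the end of Sect.~\ref{sect:proofmain}. We treat the full kernel matrix with exact Hellinger integrals, and do not analyze the quadrature or the nearest-neighbor truncation used in the computations of \cite{DGS}. Our constants grow quickly as $\epsilon\to0$, so the results identify rates and do not give useful numbers for small $M$.

\paragraph{Relation to earlier work} The convergence results of \cite{DGS,AG} rely on spectral convergence of empirical operators, as in \cite{VBB}, and send $N$ to infinity before $M$. Finite-sample bounds for kernel least squares along one trajectory are proved in \cite{KVR} for uniformly geometrically ergodic Markov chains, a class that excludes nontrivial deterministic flows. Closest in spirit to our work is Belkin \cite{Belkin}. He proves the measure-independent eigenvalue bound $C\exp(-cM^{1/D})$ on bounded domains in $\real^D$, and deduces coefficient decay for members of the kernel's own Hilbert space. Worst-case effective dimension and information gain are studied in \cite{JAT}. Gaussian kernels in infinitely many variables are analyzed in \cite{GRR,SYZ} under Gaussian sampling measures, for which the problem has a product structure. Here the domain is infinite-dimensional, the sampling measure is arbitrary, the normalization depends on the data, and $J(\gamma)$ need not belong to the Hilbert space.

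Several of our tools are borrowed. Counting weighted monomials to approximate holomorphic functions of many variables is standard \cite{CD,GO}. Lemma~\ref{lem:spectral} is the usual analysis of spectral truncation \cite{BPR}. Moment-matching pairs obtained by duality come from functional estimation \cite{LNS,CaiLow}. The determinant in the proof of Theorem~\ref{thm:next} is the information gain of \cite{SKKS}.

\section{Proofs of theorems}\label{sect:proofs}

\subsection{Preliminaries}

Write $k_\pi=k_H(\cdot,\pi)$. This is a unit vector in $\HH$, and $\|k_\pi-k_{\pi'}\|_\HH^2\le\beta\,d_H(\pi,\pi')^2$. So the supremum norm and the $d_H$-Lipschitz constant of any $g\in\HH$ are at most $C\|g\|_\HH$. Since $e^{-\beta}\le k_H\le1$,
\begin{equation}\label{eq:q}
e^{-\beta}\le q\le1,\qquad e^{-\beta}\le\tilde q\le e^\beta,\qquad\|q\|_\HH,\ \|\tilde q\|_\HH\le e^\beta .
\end{equation}
Hence $c\le w\le C$, and $w$ is $C$-Lipschitz, for every $\nu$. We also have
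\begin{equation}\label{eq:u}
u_\pi^2=\varphi\,m_\pi,\qquad m_\pi(z)=\int e^{z\cdot y-|y|^2/2}\,d\pi(y),\qquad u_\pi(z)\le Ce^{-|z|^2/8}\quad(z\in\real^d).
\end{equation}
By dominated convergence, $\pi\mapsto u_\pi$ and $\pi\mapsto k_\pi$ are norm continuous on $\PP$.

Let $\Sigma_\nu=\int k_\pi\otimes k_\pi\,d\nu(\pi)$, an operator on $\HH$, and let $\kappa_1(\nu)\ge\kappa_2(\nu)\ge\cdots$ be its eigenvalues. They sum to $1$, and the nonzero ones are those of the integral operator with kernel $k_H$ on $L^2(\nu)$. The integrand is norm continuous on a compact space, so $\nu\mapsto\Sigma_\nu$ is continuous from the weak topology to the operator norm. In particular each $\kappa_l$ is continuous. Note that $\eta=\|\Sigma_{\hnu}-\Sigma_{\nu_\mu}\|$.

Define $U:\HH\to L^2(\nu)$ by $Ug=wg$. Then $UU^*=\tilde H$ and $U^*U=\int w(\pi)^2k_\pi\otimes k_\pi\,d\nu(\pi)$. The min-max principle gives
\begin{equation}\label{eq:compare}
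c\,\kappa_l(\nu)\le\sigma_l(\nu)\le C\kappa_l(\nu).
\end{equation}
For $\sigma_l>0$, the vectors $e_l=\sigma_l^{-1/2}U^*\psi_l$ are orthonormal eigenvectors of $U^*U$. The Nystr\"om formula reads $\psi_l=\sigma_l^{-1/2}we_l$. Thus, if $\sigma_m>0$, then everywhere on $\PP$
\begin{equation}\label{eq:S}
S_m^\nu F=w\sum_{l\le m}\sigma_l^{-1/2}\langle F,\psi_l\rangle_{L^2(\nu)}\,e_l .
\end{equation}

\begin{lemma}\label{lem:spectral}
Let $\sigma_m>0$, $F\in C(\PP)$, $g\in\HH$ and $\|F-wg\|_\infty\le\delta$. There is $G\in\HH$ such that $|F-S_m^\nu F|\le\delta+C|G|$ on $\PP$ and
\[
\|G\|_{L^2(\nu)}\le C\big(\delta+\sigma_{m+1}^{1/2}\|g\|_\HH\big),\qquad
\|G\|_\HH\le\|g\|_\HH+\sigma_m^{-1/2}\delta .
\]
\end{lemma}

\paragraph{Proof} Put $F_0=F-wg$, and let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Since $\langle wg,\psi_l\rangle=\sigma_l^{1/2}\langle g,e_l\rangle_\HH$, formula \eqref{eq:S} gives $F-S_m^\nu F=F_0+wG$ with
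\[
G=(I-\Pi)g-\sum_{l\le m}\sigma_l^{-1/2}\langle F_0,\psi_l\rangle e_l .
\]
Both estimates follow from Bessel's inequality, $\|U(I-\Pi)\|\le\sigma_{m+1}^{1/2}$ and $w\ge c$. \qed

\begin{lemma}\label{lem:linear}
For every $L\ge1$ there is an orthogonal projection $P_L$ on $L^2(\real^d)$, of rank at most $CL^{2d}$, such that $\|u_\pi-P_Lu_\pi\|\le e^{-L}$ for all $\pi\in\PP$.
\end{lemma}

\paragraph{Proof} Put $a=1/(db)$. If $z\in\mathbb C^d$ and $|\mathrm{Im}\,z_i|\le a$ for all $i$, then $|\mathrm{Im}(z\cdot y)|\le1$ on $B$, so $\mathrm{Re}\,m_\pi(z)>0$. Therefore $u_\pi(z)=\varphi(0)^{1/2}e^{-z\cdot z/4}m_\pi(z)^{1/2}$ is holomorphic near this tube and bounded by $C$ on it. By \eqref{eq:u}, the $L^2$ norm of $u_\pi$ outside a cube of side $C\sqrt L$ is at most $e^{-L}/2$. Cover that cube by at most $CL^{d/2}$ disjoint cubes of side $a$. On each of them, Cauchy's estimates show that the Taylor polynomial at the center, of degree less than $k$ in each variable, approximates $u_\pi$ within $C2^{-k}$. Take $k=\lceil CL\rceil$ and project onto the space of these piecewise polynomials. \qed

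\medskip
Say that a function $g$ on $\PP$ has \emph{type} $(n,A)$, where $n\ge1$, if
\[
g(\pi)=\sum_{k=0}^n\langle T_k,u_\pi^{\otimes k}\rangle,\qquad T_k\in L^2(\real^d)^{\otimes k},\qquad\sum_k\|T_k\|\le A .
\]
A product of functions of types $(n,A)$ and $(n',A')$ has type $(n+n',AA')$. The map $\pi\mapsto e^{-\beta/2}\bigoplus_k(\beta^k/k!)^{1/2}u_\pi^{\otimes k}$ is a feature map for $k_H$. So a function of type $(n,A)$ belongs to $\HH$, with
\begin{equation}\label{eq:type}
\|g\|_\HH^2\le e^\beta\sum_{k\le n}k!\,\beta^{-k}\|T_k\|^2\le(Cn)^nA^2 .
\end{equation}

\begin{lemma}\label{lem:quad}
Let $L\ge n\ge2$, and let $Q$ be a polynomial of degree at most $n$ with $|Q|\le1$ on $B$. Then $J(Q)$ is within $e^{-L}$, uniformly on $\PP$, of a function of type $(2,L^{Cn})$.
\end{lemma}

\paragraph{Proof} Expansion in products of Chebyshev polynomials gives $|Q(z)|\le C^n(1+|z|)^n$ on $\mathbb C^d$. Let $Z,Z'$ be independent standard normal vectors, and put $\tilde Q(z)=\mathbb E\,Q(z+iZ)$. This is a real polynomial with $|\tilde Q(z)|\le(Cn)^n(1+|z|)^n$. The coordinates of $Z'+iZ$ are independent and rotation invariant, so $\mathbb E\,\tilde Q(y+Z')=Q(y)$. Consequently
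\[
J(Q)(\pi)=\int\tilde Q\,u_\pi^2\,dz .
\]
By \eqref{eq:u} and $n\le L$, the region $|z|>C_3L$ contributes at most $e^{-L}/2$ if $C_3$ is large. Let $\Gamma$ be multiplication by $\tilde Q\,1_{\{|z|\le C_3L\}}$, so that $\|\Gamma\|\le A:=L^{Cn}$. Put $L'=L+\log(4A)\le CL^2$ and $T=P_{L'}\Gamma P_{L'}$. Then
\[
|\langle\Gamma u_\pi,u_\pi\rangle-\langle Tu_\pi,u_\pi\rangle|\le2Ae^{-L'}=e^{-L}/2 .
\]
The norm of $T$ as a tensor is its Hilbert--Schmidt norm. This is at most $A(\mathrm{rank}\,P_{L'})^{1/2}\le L^{Cn}$. \qed

\subsection{Proof of Theorem \ref{thm:eig}(i)}

Say that a function on $\PP\times\PP$ has \emph{rank} at most $D$ if it is a sum of $D$ products $a(\pi)a'(\pi')$ of bounded Borel functions. Rank is subadditive and submultiplicative. If $k_H$ is uniformly within $\delta$ of a function of rank at most $D$, then $\kappa_l(\nu)\le\delta$ for all $l>D$ and all $\nu$.

\begin{lemma}\label{lem:rank}
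For every sufficiently large integer $n$, the kernel $k_H$ is uniformly within $Cn^{-n^{d+1}/20}$ of a function of rank at most $\exp(C_4n^d)$.
\end{lemma}

\paragraph{Proof} The square root in $u_\pi$ cannot be expanded uniformly on $\real^d$, because the ratios $m_\pi/m_{\pi'}$ are unbounded. We therefore treat a large cube and its complement separately. Put
\[
W=n^{d+1},\qquad L=\tfrac1{20}W\log n,\qquad\rho=n^{2/3},\qquad\Omega=[-\rho,\rho]^d .
\]
Write $k_H=e^{-\beta}e^{\beta I_{\rm in}}e^{\beta I_{\rm out}}$, where $I_{\rm in}$ and $I_{\rm out}$ are the integrals of $u_\pi u_{\pi'}$ over $\Omega$ and $\Omega^c$. Both exponentials are at most $e^\beta$. So it suffices to approximate each within $Ce^{-L}$ by a function of rank at most $\exp(Cn^d)$.

\emph{Step 1: the outer factor.} The function $I'=\langle1_{\Omega^c}u_\pi,P_Lu_{\pi'}\rangle$ has rank at most $CL^{2d}$ and is within $e^{-L}$ of $I_{\rm out}$. By \eqref{eq:u}, $|I'|\le e^{-\rho^2/16}$. Let $k=\lceil16L/\rho^2\rceil$. Then $\sum_{i<k}(\beta I')^i/i!$ is within $Ce^{-L}$ of $e^{\beta I_{\rm out}}$. Its rank is at most
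\[
(1+CL^{2d})^k\le\exp\big(Cn^{d-1/3}\log^2n\big)\le\exp(n^d).
\]

\emph{Step 2: a partition of $\PP$.} The gradient of $\log m_\pi$ at a real point is the mean of a probability measure on $B$. Thus $\log m_\pi$ is $C$-Lipschitz, and $|\log m_\pi|\le C\rho$ on $\Omega$. Take a grid of mesh $n^{-1/6}$ in $\Omega$, and round the values of $\log m_\pi$ on it down to multiples of $n^{-1/6}$. There are at most $Cn^{5d/6}$ grid points, with at most $Cn^{5/6}$ possible values at each. The rounded values therefore divide $\PP$ into at most $\exp(n^d)$ Borel cells. Fix a cell and a point $\pi_0$ in it. For every $\pi$ in this cell,
\begin{equation}\label{eq:xi}
\xi:=m_\pi/m_{\pi_0}-1\quad\text{satisfies}\quad\sup_\Omega|\xi|\le Cn^{-1/6}.
\end{equation}
It is enough to approximate $e^{\beta I_{\rm in}}$ for such $\pi$ and all $\pi'$, since we can then multiply by the indicator of the cell and sum over the cells.

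\emph{Step 3: the inner factor.} For multi-indices $j\in\mathbb N_0^d$ and integers $k\ge0$, put
\[
t_j(\pi)=\frac1{j!}\int y^je^{-|y|^2/2}\,d(\pi-\pi_0)(y),\qquad
\xi_k(z)=\frac1{m_{\pi_0}(z)}\sum_{|j|=k}t_j(\pi)z^j .
\]
Then $\xi=\sum_k\xi_k$. For $k>n^{3/4}$ we have $\rho/k<n^{-1/12}$, and so
\begin{equation}\label{eq:xik}
\sup_\Omega|\xi_k|\le2e^{C\rho}\frac{(db\rho)^k}{k!}\le(Cn^{-1/12})^k\le n^{-k/13}.
\end{equation}
By \eqref{eq:xi} and \eqref{eq:xik}, the sum $\xi_{\rm low}=\sum_{k\le n^{3/4}}\xi_k$ is bounded by $Cn^{-1/6}$ on $\Omega$. For complex $\zeta$, define
\[
\Xi_\zeta=\zeta\,\xi_{\rm low}+\sum_{k>n^{3/4}}\zeta^k\xi_k,\qquad
\Theta(\zeta)=\exp\Big(\beta\int_\Omega u_{\pi_0}(1+\Xi_\zeta)^{1/2}u_{\pi'}\,dz\Big).
\]
On the disc $|\zeta|\le n^{1/20}$, these bounds give $\sup_\Omega|\Xi_\zeta|\le1/2$. Hence $\Theta$ is holomorphic there and $|\Theta|\le e^{2\beta}$. Also $\Theta(1)=e^{\beta I_{\rm in}}$. By Cauchy's estimates, the sum of the Taylor coefficients of $\Theta$ at $0$ of orders at most $W$ differs from $\Theta(1)$ by at most $Cn^{-W/20}=Ce^{-L}$.

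Give $t_j$ the weight $1$ if $|j|\le n^{3/4}$, and the weight $|j|$ otherwise. The sum just described is a linear combination of monomials in the $t_j(\pi)$ of total weight at most $W$. Its coefficients are continuous functions of $\pi'$ that do not depend on $\pi$ within the cell. So its rank is at most the number of these monomials.

\emph{Step 4: counting.} The variables of weight $1$ contribute a factor of at most $(W+1)^{Cn^{3d/4}}\le\exp(n^d)$. For the other variables, use that $1\le e^{(W-W')/n}$ for a monomial of weight $W'\le W$. Their contribution is then at most $e^{W/n}\prod_{j\ne0}(1-e^{-|j|/n})^{-1}$. Here $W/n=n^d$, and the logarithm of the product is
\[
\sum_{k\ge1}\frac1k\sum_{j\ne0}e^{-k|j|/n}
\le\sum_{k\ge1}\frac{(1+n/k)^d-1}{k}\le2^dn^d\sum_{k\ge1}\frac1{k^2}.
\]
This proves the lemma. \qed

\medskip
Take $n=\lfloor(\log M/(2C_4))^{1/d}\rfloor$. Then $\exp(C_4n^d)<M$ and $n^{d+1}$ is comparable to $\Lambda_M$. Thus $\kappa_M(\nu)\le\Lambda_M^{-c\Lambda_M}$ for large $M$. This decays faster than every power of $M$, so with $c_1=c/2$ and $M_0$ large,
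\begin{equation}\label{eq:kappa}
\kappa_M(\nu)\le\theta_M/M^2,\qquad\sum_{l>M}\kappa_l(\nu)\le\theta_M\qquad(M\ge M_0).
\end{equation}
The second bound follows from the first because $\theta_l$ is decreasing. Now \eqref{eq:compare} proves Theorem~\ref{thm:eig}(i). \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:limit}}\label{sect:proofmain}

The next lemma accounts for the normalization, uniformly in $\nu$.

\begin{lemma}\label{lem:approx}
Let $s\ge2$ be an integer, and let $Q$ be a polynomial of degree at most $s$ with $|Q|\le1$ on $B$. For every $\nu$ there is $g\in\HH$ with $\|J(Q)-wg\|_\infty\le Ce^{-s}$ and $\|g\|_\HH\le s^{C_5s}$.
\end{lemma}

\paragraph{Proof} Define the \emph{size} of a series $\sum_{k\ge0}\langle T_k,u_\pi^{\otimes k}\rangle$ to be $\sum_ke^k\|T_k\|$. Size is subadditive and submultiplicative. Expanding the exponential in $k_H$ and using \eqref{eq:q}, we see that $q$ and $\tilde q$ are series of size at most $C$. So is $a=1-e^{-\beta}q\tilde q$, and $0\le a\le1-e^{-3\beta}$ on $\PP$.

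Truncate the binomial series of $1/w=e^{\beta/2}(1-a)^{1/2}$ after $\lceil Cs\rceil$ terms. The uniform error is at most $e^{-s}$, and the result has size at most $e^{C_6s}$. Next delete its tensors of order greater than $(C_6+1)s$. This adds an error of at most $e^{-s}$. Hence $1/w$ is within $2e^{-s}$ of a function $g_1$ of type $(\lceil Cs\rceil,e^{Cs})$.

By Lemma~\ref{lem:quad} with $L=n=s$, the function $J(Q)$ is within $e^{-s}$ of some $g_2$ of type $(2,s^{Cs})$. Take $g=g_1g_2$. The error bound follows from $|J(Q)|\le1$ and $c\le w\le C$. The norm bound follows from \eqref{eq:type}. \qed

\paragraph{Proof of Theorem \ref{thm:main}} Choose $c_0\le1$ with $2(C_5+1)c_0\le c_1$, and let $s=s_M$. For large $M$,
\begin{equation}\label{eq:balance}
\theta_M^{1/2}s^{C_5s}\le e^{-s}.
\end{equation}
A best polynomial approximation to $\gamma$ of degree at most $s$ is bounded by $2\|\gamma\|_\infty$ on $B$. Applying Lemma~\ref{lem:approx} to a multiple of it, we obtain $g\in\HH$ such that $\delta=\|J(\gamma)-wg\|_\infty$ satisfies
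\begin{equation}\label{eq:K}
\delta+\theta_M^{1/2}\|g\|_\HH\le C\EE_M(\gamma).
\end{equation}
Apply Lemma~\ref{lem:spectral} with the largest $m\le M$ for which $\sigma_m>0$. Then $\sigma_{m+1}\le\theta_M$, so $\|G\|_{L^2(\nu)}\le C\EE_M(\gamma)$. This proves (i).

For (ii), take $\nu=\hnu$ and $m=M$. Since $\sigma_M\le\theta_M$, Lemma~\ref{lem:spectral} and \eqref{eq:K} give $\|G\|_\HH\le C\sigma_M^{-1/2}\EE_M(\gamma)$. The claim follows from
\begin{equation}\label{eq:transfer}
\|G\|_{L^2(\nu_\mu)}^2\le\|G\|_{L^2(\hnu)}^2+\eta\|G\|_\HH^2 .
\end{equation}
For (iii), choose $m$ with $\sigma_{m+1}\le\theta_M<\sigma_m$. The same lemma gives $G\in\HH$ with
\begin{equation}\label{eq:floor}
|J(\gamma)-\bar S_M^{\hnu}J(\gamma)|\le C\EE_M(\gamma)+C|G|,\qquad
\|G\|_{L^2(\hnu)}^2+\theta_M\|G\|_\HH^2\le C\EE_M(\gamma)^2,
\end{equation}
and we use \eqref{eq:transfer} again. \qed

\paragraph{Proof of Corollary \ref{cor:limit}} Squared Hellinger distance is jointly convex, and $d_H(\delta_y,\delta_{y'})^2=2(1-e^{-|y-y'|^2/8})$. Hence any two measurable maps $y,y'$ from a probability space $(T,\lambda)$ to $B$ satisfy
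\begin{equation}\label{eq:coupling}
d_H(y_*\lambda,y'_*\lambda)\le\tfrac12\sup_T|y-y'| .
\end{equation}
In the same way, $p_x$ and $\hat p_x$ are the laws of two maps at uniform distance at most $V\Delta t/R$, and $p$ is continuous. So $\hnu\to\nu_\mu$ weakly, and $\eta\to0$.

The set $X$ is the closure of an orbit, hence connected, so the support $p(X)$ of $\nu_\mu$ is infinite. The map $\pi\mapsto u_\pi$ is injective, and Gaussian kernels on Hilbert spaces are strictly positive definite. Thus all $\kappa_l(\nu_\mu)$ are positive. By continuity and \eqref{eq:compare}, $\liminf\sigma_M(\hnu)>0$ for fixed $M$. Part (i) now follows from Theorem~\ref{thm:main}(ii) and $\EE_M(\gamma)\to0$.

For (ii), let $F=J(\gamma)$ and suppose $\sigma_M(\nu_\mu)>\sigma_{M+1}(\nu_\mu)$. The objects $w$, $U^*U$ and $U^*F$ depend norm continuously on $\nu$. Choose a continuous function $\chi$ that vanishes near $[0,\sigma_{M+1}(\nu_\mu)]$ and equals $1/t$ near $[\sigma_M(\nu_\mu),1]$. For $\nu$ near $\nu_\mu$, formula \eqref{eq:S} reads $S_M^\nu F=w\,\chi(U^*U)U^*F$. So the inner limit exists uniformly on $\PP$ and equals $S_M^{\nu_\mu}F$.

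Let $a_l=\langle F,\psi_l\rangle_{L^2(\nu_\mu)}$, and let $\alpha$ be the H\"older exponent. Jackson's estimate $E_s(\gamma)=O(s^{-\alpha})$ and Theorem~\ref{thm:main}(i) give
\[
\sum_{l>M}a_l^2=O\big((\log M)^{-2\alpha(1+1/d)}\big).
\]
Since $\alpha(1+1/d)>1$, multiplying by $M^{-1}\log M$ and summing over $M$ shows that $\sum_la_l^2\log^2l<\infty$. The Rademacher--Menshov theorem \cite{KS} says that an orthonormal series with this property converges almost everywhere. Its sum is $F$, by Theorem~\ref{thm:main}(i). \qed

\paragraph{Remark} Consider any density kernel and reference measure for which the square root of the smoothed density is a continuous injective map from $\PP$ to $L^2$. Then $\HH$ is dense in $C(\PP)$ \cite{CS}. The functions $J(\gamma)/w$ form a compact subset of $C(\PP)$ as $\nu$ varies, and $\sigma_M=O(1/M)$ uniformly in $\nu$, by taking traces. Lemma~\ref{lem:spectral} therefore gives Theorem~\ref{thm:main}(i) and (ii) with $\EE_M(\gamma)$ replaced by a sequence that tends to zero and does not depend on the system.

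\subsection{Proofs of Theorems \ref{thm:eig}(ii) and \ref{thm:converse}}

We first construct a law on $\PP$ with $M$ large eigenvalues. We then show that flows can approximate any law.

\begin{lemma}\label{lem:rich}
For $M\ge M_0$ there is a probability measure $\nu_*$ on $\PP$ with $\kappa_M(\nu_*)\ge\tau_M:=\Lambda_M^{-C_7\Lambda_M}$. It is carried by measures that are invariant under $y\mapsto-y$.
\end{lemma}

\paragraph{Proof} Let $n=\lceil(\log_2M)^{1/d}\rceil$ and $m=n^d$. Let $\pi^\circ$ be the product arcsine law on $B$. For $j\in\{2,4,\dots,2n\}^d$, put $\chi_j(y)=\prod_i\cos(j_i\arccos(y_i/b))$. These $m$ polynomials are even, have degree at most $2dn$, and are bounded by $1$ on $B$. They satisfy $\int\chi_j\,d\pi^\circ=0$ and $\int\chi_j\chi_{j'}\,d\pi^\circ=2^{-d}\delta_{jj'}$. For $a\in\{0,1\}^m$, define
\[
\pi_a=\Big(1+\frac1m\sum_ja_j\chi_j\Big)\pi^\circ\in\PP,\qquad\text{so that}\qquad2^dm\,J(\chi_j)(\pi_a)=a_j .
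\]
Lemma~\ref{lem:quad} with $L=Cn^d$ gives functions $\ell_j$ of type $(2,n^{Cn})$ such that $|\ell_j(\pi_a)-a_j|\le\delta:=2^{-m}/(4m)$ for all $a$. Put
\[
g_a=\prod_{j:\,a_j=1}\ell_j\prod_{j:\,a_j=0}(1-\ell_j).
\]
By \eqref{eq:type}, $\|g_a\|_\HH\le A:=n^{Cn^{d+1}}$. Moreover $|g_a(\pi_{a'})-\delta_{aa'}|\le(1+\delta)^m-1\le2^{-m-1}$.

Let $(r_a)$ be a real unit vector, and choose $a$ with $|r_a|$ maximal. Then
\[
A\,\Big\|\sum_{a'}r_{a'}k_{\pi_{a'}}\Big\|_\HH\ge\Big|\sum_{a'}r_{a'}g_a(\pi_{a'})\Big|\ge\frac{|r_a|}2\ge2^{-m/2-1}.
\]
So the Gram matrix of the $k_{\pi_a}$, and each of its principal submatrices, has least eigenvalue at least $2^{-m-2}A^{-2}$. Since $2^m\ge M$, we may take $\nu_*$ uniform on $M$ of the $\pi_a$. Then $\kappa_M(\nu_*)\ge2^{-m-2}A^{-2}/M$, and $n^{d+1}$ is comparable to $\Lambda_M$. \qed

\begin{lemma}\label{lem:dense}
The laws $\nu_\mu$ of systems satisfying Assumption~\ref{as:flow} are weakly dense among the probability measures on $\PP$.
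\end{lemma}

\paragraph{Proof} Every finitely supported measure on $B$ is a weak limit of occupation measures of smooth $\Delta t$-periodic curves in $B$. Indeed, let the curve rest at each atom for the appropriate time and move quickly between atoms. So it suffices to approximate a finite convex combination $\sum_ia_i\delta_{\pi_i}$ in which each $\pi_i$ is the occupation measure of such a curve $y_i$.

Take the unit speed flow on a circle of length $\ell$, with normalized Lebesgue measure, which is ergodic. Divide the circle into arcs of lengths $a_i\ell$. On the $i$th arc, let $f$ be $y_i$ times a smooth $[0,1]$-valued cutoff that vanishes near the endpoints and equals $1$ at distance at least $1$ from them. Then $f$ is smooth and takes values in $B$. On the $i$th arc, $p_x=\pi_i$ outside a set of length at most $\Delta t+2$. Let $\ell\to\infty$. \qed

\medskip
Theorem~\ref{thm:eig}(ii) follows from these two lemmas, the continuity of $\kappa_M$, and \eqref{eq:compare}. \qed

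\paragraph{Proof of Theorem \ref{thm:converse}} Assume $\|\gamma\|_\infty=1$ and put $F=J(\gamma)$. Let $\nu_0$ be any probability measure on $\PP$ with $\nu_0\ge\nu_*/3$. By Lemma~\ref{lem:dense}, there are laws $\nu_k$ of systems with $\nu_k\to\nu_0$. For large $k$ we have $\sigma_M(\nu_k)\ge c\tau_M$. By \eqref{eq:S}, the supremum norm and the $d_H$-Lipschitz constant of $S_M^{\nu_k}F$ are then at most $C\tau_M^{-1/2}\|F\|_{L^2(\nu_k)}$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a function $F_*$, and
\begin{equation}\label{eq:Fstar}
\|F_*\|_\infty+\mathrm{Lip}(F_*)\le C\tau_M^{-1/2}\|F\|_{L^2(\nu_0)},\qquad
\RR_M(\gamma)\ge\|F-F_*\|_{L^2(\nu_0)} .
\end{equation}

(i) We may assume $E_s(\gamma)>0$. By the Hahn--Banach theorem, some signed measure on $B$ of total variation $1$ annihilates the polynomials of degree at most $s$ and integrates $\gamma$ to $E_s(\gamma)$. Let $\pi_\pm$ be twice its positive and negative parts. These are probability measures with equal moments up to order $s$, and $F(\pi_+)-F(\pi_-)=2E_s(\gamma)$. With $\varpi=\pi_+-\pi_-$ and $s$ large,
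\[
d_H(\pi_+,\pi_-)^4\le\|\varphi*\varpi\|_{L^1}^2\le\int(m_{\pi_+}-m_{\pi_-})^2\varphi\,dz
=\iint e^{y\cdot y'}d\varpi(y)\,d\varpi(y')\le4\sum_{k>s}\frac{(db^2)^k}{k!}\le s^{-s/2}.
\]
Take $\nu_0=(\nu_*+\delta_{\pi_+}+\delta_{\pi_-})/3$ in \eqref{eq:Fstar}. Since the $L^2$ norm dominates the $L^1$ norm,
\[
\RR_M(\gamma)\ge\tfrac13\big|(F-F_*)(\pi_+)-(F-F_*)(\pi_-)\big|\ge\tfrac23E_s(\gamma)-C\tau_M^{-1/2}s^{-s/8}.
\]
If $C_2$ is large and $s\ge C_2\Lambda_M$, then $C\tau_M^{-1/2}\le s^{s/40}$. This proves (i).

(ii) Since $\gamma$ is odd, $F=0$ almost everywhere for $\nu_*$. Let $\pi_1$ be a point mass at which $|F(\pi_1)|=1$, and take $\nu_0=(1-t)\nu_*+t\delta_{\pi_1}$ with $t=c\tau_M\le1/2$. Then $\|F\|_{L^2(\nu_0)}=\sqrt t$. If $c$ is small, \eqref{eq:Fstar} gives $\|F_*\|_\infty\le1/2$. Therefore $\RR_M(\gamma)\ge\sqrt t/2$. \qed

\subsection{Proof of Theorem \ref{thm:next}}

Let $x_0$ have law $\mu$. Then $k_i=k_{\hat p_{x_i}}$ is a stationary sequence in $\HH$. Write $\theta=\theta_M$, and for $0\le j\le N$ put
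\[
Z_j=\Big\langle k_j,\Big(N\theta I+\sum_{0\le i<j}k_i\otimes k_i\Big)^{-1}k_j\Big\rangle_\HH .
\]
Shifting all indices by $N-j$ does not change the law of $Z_j$. The shifted variable is at least $Z_N$, because its sum contains fewer positive terms. Together with the determinant formula for rank-one updates, this gives
\[
(N+1)\,\mathbb E\log(1+Z_N)\le\mathbb E\sum_{j=0}^N\log(1+Z_j)
=\mathbb E\log\det\Big(I+\frac1{N\theta}\sum_{i=0}^Nk_i\otimes k_i\Big).
\]
Apply \eqref{eq:kappa} to the empirical law of these $N+1$ windows. The logarithm of the determinant is at most
\[
\sum_l\log(1+2\kappa_l/\theta)\le M\log(1+2/\theta)+2\le CM(\log M)^3 .
\]
Since $\log(1+t/N)\ge t/(2N)$, Markov's inequality gives $\mu\{NZ_N>t\}\le CM(\log M)^3/t$. For every $G\in\HH$, the Cauchy--Schwarz inequality gives
\[
G(\hat p_{x_N})^2\le NZ_N\big(\|G\|_{L^2(\hnu)}^2+\theta\|G\|_\HH^2\big).
\]
On the event $NZ_N\le t$, the theorem now follows from \eqref{eq:floor}. \qed

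\subsection{Proof of Theorem \ref{thm:fixed}}

Primed constants may depend on the system and on $\Delta t$. Let $D=\dim\hat X$. For large $L$, put $k=\lceil(L/\log L)^{1/2}\rceil$ and $\delta=e^{-L/k}$. The set $X$ is covered by finitely many compact coordinate balls. On each, $x\mapsto f(\Psi_tx)$ is Lipschitz uniformly in $t\in[-\Delta t,0]$. By \eqref{eq:coupling}, each of $p(X)$ and $\hat p(X)$ therefore splits into at most $C'\delta^{-D}$ Borel cells of $d_H$-diameter at most $\delta$, with $C'$ independent of $R$.

For $\pi$ in a cell containing $\pi_0$,
\[
k_H(\pi,\pi')=k_H(\pi_0,\pi')\exp\big(\beta\langle u_\pi-u_{\pi_0},u_{\pi'}\rangle\big).
\]
In the last factor, replace $u_{\pi'}$ by $P_Lu_{\pi'}$ and keep the first $k$ terms of the exponential series. The error is at most $C(e^{-L}+\delta^k)\le Ce^{-L}$. The rank, summed over the cells, is at most
\[
C'\delta^{-D}(1+CL^{2d})^k\le\exp\big(C''(L\log L)^{1/2}\big).
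\]
Hence, for $\nu\in\{\nu_\mu,\hnu\}$ and large $M$,
\[
\sigma_M(\nu)\le\theta_M':=\exp\big(-c''(\log M)^2/\log\log M\big).
\]
If $c'$ is small, \eqref{eq:balance} holds with $\theta_M'$ and the new $s_M$. The rest of the proof of Theorem~\ref{thm:main}(i) and (ii) is unchanged. \qed

\section{Examples}\label{sect:examples}

\subsection{Power moments}

If $\gamma$ is a monomial of degree $n\le s_M$, then $\EE_M(\gamma)=b^ne^{-s_M}$. So
\[
M=\exp\big(C(\log(1/\delta))^{d/(d+1)}\big)
\]
eigenvectors give error at most $\delta b^n$ on any data set, for all orders $n\le\log(1/\delta)$ at once and all small $\delta$. For the mean and the other odd moments, Theorems~\ref{thm:main} and~\ref{thm:converse}(ii) give
\[
\RR_M(\gamma)=\exp\big(-(\log M)^{1+1/d+o(1)}\big).
\]

Now take $M=\lceil\sqrt N\rceil$ and $t=N$ in Theorem~\ref{thm:next}. Each moment of the next window is then recovered with error $O(\exp(-c(\log N)^{1+1/d}))$, outside a set of initial states of measure $O(N^{-1/2}\log^3N)$. This holds equally for mixing flows and for quasiperiodic ones.

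The same eigenvectors give an exact order for moments after a small change in the formula. Use $w^{-1}S_M^\nu(wJ(\gamma))$ in place of $S_M^\nu J(\gamma)$. For a fixed polynomial $\gamma$, Lemmas~\ref{lem:spectral} and~\ref{lem:quad} with $L=\log(1/\theta_M)$ bound the error in $L^2(\nu)$ by $\theta_M^{1/2}L^{O(1)}$. The proof of Theorem~\ref{thm:converse}(ii) applies unchanged. For odd moments, the worst-case error of this variant is therefore $\exp(-\Theta((\log M)^{1+1/d}\log\log M))$.

\subsection{An analytic statistic and an absolute moment}

For a function of $y_1$ alone, $E_s$ equals the one-dimensional error of best approximation. The classical results of Chebyshev and Bernstein \cite{DL} give $E_s\asymp(2+\sqrt3)^{-s}$ for $\gamma(y)=1/(2b-y_1)$, and $E_s\asymp1/s$ for $\gamma(y)=|y_1|$. Theorems~\ref{thm:main} and~\ref{thm:converse}(i) then give the exact orders
\[
-\log\RR_M\Big(\frac1{2b-y_1}\Big)\asymp(\log M)^{1+1/d},\qquad
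\RR_M(|y_1|)\asymp(\log M)^{-1-1/d}.
\]
Thus the worst-case error for the mean decays faster than every power of $M$, while that for the first absolute moment decays only logarithmically.

\section{Conclusion}\label{sect:conclusion}

With Gaussian smoothing, the worst-case accuracy of the reconstruction in \cite{DGS} is governed by polynomial approximation on the data space at degree $(\log M)^{1+1/d}$. This gives finite-sample guarantees that are uniform over systems, and it distinguishes moments from less regular statistics.

Some questions remain. For odd moments and the unmodified formula, our upper and lower bounds differ by a factor $\log\log M$ in the exponent, and we have no lower bound for even moments. It would also be useful to find the correct dependence on the two bandwidths, and to treat the sparse kernel matrices used in large computations.

\end{document}
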